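# 'Regression Anytime' at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a function of smoothness $s$ on $\mathbb R^D$ are needed to approximate its conditional expectation over one Euler step of size $\Delta$, with a stochastic derivative weight of order $k$. Bender and Schweizer obtain a mean squared error $\Delta^\rho$ at cost $\Delta^{-D(\rho+k)/(2s)}$, both up to logarithmic factors, for integers $\rho\le s-k-1$. We lower the cost to $\Delta^{-D\rho/(2(s-k))}$, remove the logarithms, and show that no randomized adaptive method does better. Our algorithm covers all $\rho>0$, $s>0$ and $k$. For $\rho>s-k$ the optimal exponent changes and depends on the rank of the diffusion matrix. The upper and lower bounds agree up to constants, uniformly in the step size, except for a logarithm in one degenerate borderline case.

## 1 Introduction

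Probabilistic schemes for backward stochastic differential equations and nonlinear parabolic equations require, at every time step, conditional expectations in which a random weight plays the role of a derivative [8]. These are usually computed by least-squares Monte Carlo [16]. In the classical 'regression now' form of this method, the variance of the weights blows up as the step size shrinks. 'Regression later' [10, 3] avoids this by fitting the integrand and integrating the fit exactly. Bender and Schweizer [2] made this approach available for general Euler schemes. Their 'regression anytime' algorithm, RAWBFST, fits polynomials in the later state on cubes in the earlier state.

Their main theorem [2, Theorem 2.5] concerns integrands in $\mathcal C_b^{Q+1}(\mathbb R^D)$, weights of order $k$, and integers $1\le\rho\le Q-k$. It provides
$$
\text{mean squared error } O\big(\Delta^\rho\log(\Delta^{-1})^{D/2}\big)\quad\text{at cost}\quad O\big(\Delta^{-\frac{D(\rho+k)}{2(Q+1)}}\log(\Delta^{-1})^{1+D/2}\big).\tag{1}
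$$
This leaves three questions. (i) Is the exponent optimal? (ii) Are the logarithms needed? (iii) What is the cost for $\rho>Q-k$, that is, for high accuracy or for rough integrands?

To our knowledge, existing results do not answer them. Least squares with linear oversampling [6, 5] addresses one logarithm in (1) but does not affect the exponent. The recent variance-stable estimator of [9] requires analytic integrands evaluated at complex points. Sharp rates are known for related problems with a fixed operator. These include recovery of derivatives [13], integration [1], weakly singular integral operators [12], and, closest to our problem, parametric integration [15, 14]. The Euler operator, however, becomes singular as $\Delta\to0$. Its coefficients are only measurable, and its transition law may live on a subspace that varies arbitrarily with the state.

This paper answers the three questions. With $n$ evaluations and smoothness $s>k$, the optimal root mean squared error is of order $n^{-(s-k)/D}$ as long as $n\lesssim\Delta^{-D/2}$. This range contains all cases of (1), and the exponent in (1) is strictly improved for every $k\ge1$. For larger $n$ and uniformly elliptic noise, the optimal error is of order
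$$
\Delta^{(s-k)/2}\,(n\Delta^{D/2})^{-s/D-1/2}.
$$
We also determine the rates for degenerate noise and for deterministic methods.

Two ideas give the upper bound. The first concerns the weight. In [2] it is removed by the Cauchy–Schwarz inequality, at the price of a factor $\Delta^{-k/2}$. But a 'regression anytime' fit is a single polynomial in the later variable, so the residual is smooth and the weight can be integrated by parts. On cubes of side $h\ge\sqrt\Delta$ the price is then only $h^{-k}$.

The second idea is to stop refining the cubes at side $\sqrt\Delta$ and to spend the remaining budget on a random multilevel approximation of the residual. The multilevel method, and the resulting exponents for integration along fixed coordinate directions, are due to Heinrich and Sindambiwe [15]. We analyze it under a bound on the mass of small cubes alone, so that one sample serves all transition laws at once. We further borrow the allocation of the budget over unit cubes from Dũng and Nguyen [7], moment compression from the fast Gauss transform [11], and the random-sign method for lower bounds from Bakhvalov [1].

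Section 2 contains the algorithm, the results and a discussion. Section 3 analyzes the multilevel building block. The upper and lower bounds are proved in Sections 4 and 5.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $|\alpha|_1$ for the order of a multi-index, and $\langle\mathbf j\rangle=1+|\mathbf j|_\infty$. For $s>0$ let $Q=\lceil s\rceil-1$ and
$$
[g]_s=\max_{|\alpha|_1=Q}\sup_{u\ne v}\frac{|\partial^\alpha g(u)-\partial^\alpha g(v)|}{|u-v|^{s-Q}},\qquad \|g\|_s=[g]_s+\max_{|\alpha|_1\le Q}\|\partial^\alpha g\|_\infty .
$$
Functions in $\mathcal C_b^{Q+1}(\mathbb R^D)$ have finite norm for $s=Q+1$.

Cubes have the form $G=a+h[0,1)^D$, with corner $a$ and side $h$. For $\mathbf j\in\mathbb Z^D$ we put $V_{\mathbf j}=\mathbf j+[0,1)^D$. By $\mathcal I_Gg$ we denote the unique polynomial of degree at most $Q$ that interpolates $g$ at the $K=\binom{D+Q}{D}$ points $a+h\alpha/(Q+1)$, $|\alpha|_1\le Q$. It is regarded as a function on all of $\mathbb R^D$.

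The constants $C,c>0$ may change from line to line. They never depend on $n$, $\Delta$, $x$ or $y$. Unit cost is charged for arithmetic, comparisons, rounding, $\exp$, $\log$, array access, uniform random numbers, and calls of the integrand or the coefficients.

## 2 Algorithm, convergence results, and discussion

### 2.1 Setting of the problem

Let $\Delta\in(0,1]$ and $\delta=\sqrt\Delta$, and let $\xi$ be standard normal in $\mathbb R^D$. Given measurable $b:\mathbb R^D\to\mathbb R^D$ and $\sigma:\mathbb R^D\to\mathbb R^{D\times D}$, the Euler step from $x$ is
$$
X^x=x+b(x)\Delta+\sigma(x)\delta\xi .
$$
Fix $\iota\in\mathbb N_0^D$ and put $k=|\iota|_1$. The weight is $\mathcal H_{\iota,\Delta}(w)=\delta^{-k}\prod_d\mathcal H_{\iota_d}(w_d)$, where $\mathcal H_j$ is the $j$th probabilists' Hermite polynomial. From point values of $y$ we wish to approximate
$$
z(x)=Ty(x):=E[\mathcal H_{\iota,\Delta}(\xi)\,y(X^x)].
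$$
The error is measured in $L^2(\mu_1)$, where $\mu_1$ is the law of the initial state $X_1$.

Write $\sigma_d$ for the $d$th column of $\sigma$. If $g\in\mathcal C^k$ and its derivatives grow polynomially, Gaussian integration by parts gives
$$
Tg(x)=E\Big[\prod_{d=1}^D(\sigma_d(x)\cdot\nabla_u)^{\iota_d}g(u)\Big|_{u=X^x}\Big].\tag{2}
$$

**Assumption 2.1.** We have $|b(x)|+\|\sigma(x)\|_2\le C_{b,\sigma}$ for all $x$, and $\int|x|^{4s+2D}\mu_1(dx)<\infty$. Moreover, $r\in\{0,\dots,D\}$ and $\lambda>0$ are such that every $\sigma(x)$ has at least $r$ singular values $\ge\lambda$.

For $r=0$ the last condition is void. The assumption is then weaker than that of [2], where $\mu_1$ has a density with a Gaussian upper bound. The case $r=D$ is uniform ellipticity.

We split vectors as $u=(u',u'')\in\mathbb R^r\times\mathbb R^{D-r}$. The model has *block form* if $r\ge1$, the last $D-r$ rows of $\sigma$ vanish, and $b''$ is Lipschitz. Every uniformly elliptic model has block form. So do models whose additional components are time integrals of bounded Lipschitz functions of the state.

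With the convention $s/0=\infty$, put
$$
\beta=\beta_r=\min\Big\{\frac{2s+r}{2D},\ \frac{s}{D-r}\Big\},\qquad M=n\Delta^{D/2}.
$$
Thus $\beta_0=s/D$ and $\beta_D=s/D+1/2$, and $M$ is the budget per cube of side $\delta$. The rate of convergence will be
$$
\mathcal R_r(n,\Delta)=\Delta^{(s-k)/2}\cdot\begin{cases}M^{-(s-k)^+/D},&M\le1,\\ M^{-\beta_r},&M>1.\end{cases}\tag{3}
$$
For $k<s$ and $M\le1$ this equals $n^{-(s-k)/D}$. Since $(s-k)^+/D\le\beta$,
$$
\mathcal R_r(n/t,\Delta)\le t^{\beta}\,\mathcal R_r(n,\Delta),\qquad t\ge1.\tag{4}
$$
Finally, let $\Lambda(M)=1+\log^+M$ in the borderline case $r\ge1$, $2s=D-r$. In all other cases let $\Lambda(M)=1$. In particular, $\Lambda=1$ for $r=0$ and for $r=D$.

### 2.2 The algorithm and its convergence behavior

The following subroutine interpolates a function on the finest dyadic grid that the budget allows. It then adds a random selection of corrections from finer grids.

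**Algorithm 2.2.** *Input:* a function $g$, a unit cube $V=V_{\mathbf j}$, and a budget $N\ge1$.

Let $\mathcal D_l$ be the partition of $V$ into cubes of side $2^{-l}$, and write $g_l=\sum_{G\in\mathcal D_l}\mathbf 1_G\,\mathcal I_Gg$.

- Put $J=\lfloor D^{-1}\log_2N\rfloor$ and $J^*=\lceil JD\beta/s\rceil$. For $J<l\le J^*$ let
$$
v_l=2^{l((D-r)/2-s)},\qquad \bar v=\sum_{J<l\le J^*}v_l,\qquad N_l=\lceil Nv_l/\bar v\rceil .
$$
- For these $l$, draw $G_{l,1},\dots,G_{l,N_l}$ uniformly from $\mathcal D_l$, all independently.
- Return
$$
\hat g=g_J+\sum_{J<l\le J^*}\frac{2^{lD}}{N_l}\sum_{i=1}^{N_l}\mathbf 1_{G_{l,i}}\,(g_l-g_{l-1}).
$$

For $r=0$ we have $J^*=J$, and the subroutine is deterministic. The main algorithm calls it only where the budget exceeds one sample per cube of side $\delta$.

**Algorithm 2.3.** *Input:* the function $y$, a budget $n>0$, and $\Delta,s,r$.

- **Step 1: Graded partition ('now').** Let $n_{\mathbf i}=n\langle\mathbf i\rangle^{-2D}$ for $\mathbf i\in\mathbb Z^D$. Whenever $n_{\mathbf i}\ge1$, split $V_{\mathbf i}$ into $\lceil\min(n_{\mathbf i}^{1/D},\delta^{-1})\rceil^D$ congruent cubes $\Gamma$, with corners $a_\Gamma$. Put $M_\Gamma=n_{\mathbf i}\delta^D$.
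- **Step 2: Polynomial fit ('later').** For each $\Gamma$, compute $P_\Gamma=\mathcal I_\Gamma y$.
- **Step 3: Correction.** If $M_\Gamma\le1$, let $\hat g_\Gamma=0$. Otherwise consider the rescaled residual
$$
g_\Gamma(u)=\delta^{-s}(y-P_\Gamma)(a_\Gamma+\delta u).
$$
For every $\mathbf j$ with $M_\Gamma\langle\mathbf j\rangle^{-2D}\ge1$, apply Algorithm 2.2 to $g_\Gamma$ on $V_{\mathbf j}$ with budget $M_\Gamma\langle\mathbf j\rangle^{-2D}$. Let $\hat g_\Gamma$ be the sum of the outputs.
- **Step 4: Output.** For $x\in\Gamma$ return
$$
\hat z(x)=E_\xi\Big[\mathcal H_{\iota,\Delta}(\xi)\Big(P_\Gamma(X^x)+\delta^s\hat g_\Gamma\big((X^x-a_\Gamma)/\delta\big)\Big)\Big],
$$
where $E_\xi$ integrates over $\xi$ only. Outside the cubes, return $\hat z(x)=0$.

**Theorem 2.4.** *Suppose that Assumption 2.1 holds and $\|y\|_s\le1$. Let $n>0$ and $\Delta\in(0,1]$.*

*(i) Algorithm 2.3 uses at most $Cn$ values of $y$, and for every $x\in\mathbb R^D$*
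$$
E|z(x)-\hat z(x)|^2\le C(1+|x|)^{4s+2D}\Lambda(M)^2\,\mathcal R_r(n,\Delta)^2,
$$
*where $C$ depends only on $D,s,\iota,r,\lambda,C_{b,\sigma}$. Hence, with $C$ depending also on the moment of $\mu_1$,*
$$
E\int|z-\hat z|^2\,d\mu_1\le C\Lambda(M)^2\,\mathcal R_r(n,\Delta)^2 .
$$

*(ii) If $n\le\Delta^{-D/2}$, then $\hat z$ can be constructed in $O(1+n)$ operations and evaluated at any point in $O(1)$ operations.*

*(iii) Suppose the model has block form and $2s>D-r$, as is always the case for $r=D$. Then, for all $n$ and $\Delta$, a modification of $\hat z$ satisfies both (i) and the cost bounds in (ii).*

For the converse, a *method* may know $b,\sigma,\mu_1,\iota,\Delta$. It evaluates $y$ at no more than $n$ points. Each point is chosen measurably from the earlier values and an independent source of randomness. The method then outputs a jointly measurable function $\hat z$, which makes no further calls of $y$. Let
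$$
e(n,\Delta)=\inf_{\text{methods}}\ \sup_{\|y\|_s\le1}\Big(E\int|Ty-\hat z|^2d\mu_1\Big)^{1/2},
$$
and define $e^{\det}(n,\Delta)$ in the same way for deterministic methods. Theorem 2.4 and (4) give $e\le C\Lambda\mathcal R_r$ and $e^{\det}\le C\mathcal R_0$.

We call the problem *nontrivial* if, with positive probability, none of the columns $\sigma_d(X_1)$ with $\iota_d>0$ vanishes. Otherwise $Ty=0$ holds $\mu_1$-almost everywhere for every $y$.

**Theorem 2.5.** *Suppose that Assumption 2.1 holds, $\mu_1$ has a density, and the problem is nontrivial. There are $c,\Delta_0>0$ such that the following statements hold for all $n\in\mathbb N$ and $\Delta\le\Delta_0$.*

*(i) If $n\le c\Delta^{-D/2}$, then $e(n,\Delta)\ge c\,\mathcal R_r(n,\Delta)$.*

*(ii) If the model has block form, then $e(n,\Delta)\ge c\,\mathcal R_r(n,\Delta)$ and $e^{\det}(n,\Delta)\ge c\,\mathcal R_0(n,\Delta)$.*

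*(iii) For the coefficients $b=0$ and $\sigma=\min(1,M^{-1/D})\,\mathbb I_D$, we have $e(n,\Delta)\ge c\,\mathcal R_0(n,\Delta)$, with $c$ depending only on $D,s,\iota,\mu_1$.*

Parts (i) and (ii) apply to each individual model. Part (iii) shows that $\mathcal R_0$ is the best bound that holds uniformly over bounded coefficients. The functions used in the proof are infinitely differentiable, so for $s=Q+1$ the lower bounds also hold on the unit ball of $\mathcal C_b^{Q+1}$.

**Corollary 2.6.** *Under the assumptions of [2, Theorem 2.5], and more generally for every real $\rho\in(0,Q+1-k]$, a mean squared error $O(\Delta^\rho)$ is attained at total cost*
$$
O\big(\Delta^{-\frac{D\rho}{2(Q+1-k)}}\big).
$$
*If the problem is nontrivial, every method with this accuracy on the unit ball of $\mathcal C^{Q+1}_b$ needs this order of evaluations.*

*Proof.* Apply Theorem 2.4(i) and (ii) with $s=Q+1$ and $n=\Delta^{-D\rho/(2(s-k))}\le\Delta^{-D/2}$. A competing method either uses more than $c\Delta^{-D/2}$ values or is subject to Theorem 2.5(i). ∎

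The optimal exponent can also be reached by RAWBFST itself, after changing one parameter.

**Proposition 2.7.** *In the setting of [2, Theorem 2.5], with $y$ in the unit ball of $\mathcal C_b^{Q+1}$, run RAWBFST on cubes of side $c_{\rm cube}\Delta^{\gamma_{\rm cube}}$ with*
$$
\gamma_{\rm cube}=\frac{\rho}{2(Q+1-k)}\qquad\text{in place of}\qquad\frac{\rho+k}{2(Q+1)}.
$$
*Keep all other parameters. Then the mean squared error is at most $C\Delta^\rho$ for small $\Delta$.*

The cost of this variant exceeds the optimum by the factor $\log(\Delta^{-1})^{1+D/2}$.

### 2.3 Discussion

#### 2.3.1 Scope and limitations

*Complexity.* Outside the borderline case, solving $\mathcal R_r^2=\Delta^\rho$ gives the budget $n=\Delta^{-D\gamma^*}$, where
$$
\gamma^*=\frac{\rho}{2(s-k)}\quad\text{if }0<\rho\le s-k,\qquad
\gamma^*=\frac12+\frac{\rho+k-s}{2D\beta_r}\quad\text{if }\rho>(s-k)^+ .
$$
In the first range, deterministic sampling is optimal. In the second range, for elliptic models, the optimal exponent is $(2\rho+2k+D)/(4s+2D)$. Deterministic methods need the strictly larger exponent $(\rho+k)/(2s)$ there.

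*Rough integrands.* No relation between $s$ and $k$ is required. For a bounded Lipschitz payoff, a second-order weight and elliptic noise, the optimal error is of order $\Delta^{-1/2}\min(1,M^{-1/2-1/D})$.

*Limitations.* If $r\ge1$, $2s=D-r$ and $M>1$, the bounds differ by the factor $1+\log M$. Outside the cases (ii) and (iii) of Theorem 2.4, we bound the number of values of $y$ but not the work for the Gaussian integrals in Step 4. The constants grow quickly with $D$, especially in (iii), and we make no claim about run times.

#### 2.3.2 Comparison to RAWBFST

The cost exponent in (1) exceeds that of Corollary 2.6 by
$$
\frac{Dk\,(Q+1-k-\rho)}{2(Q+1)(Q+1-k)}.
$$
This is positive for all $k\ge1$ and all $\rho$ admitted in [2]. For $k=0$ only the logarithms could be removed.

The table treats the calibration $\rho=2$ of [2, Table 1]. An entry $a$ means that the root mean squared error decays like $\text{cost}^{-a/D}$.

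| $Q$ | $k=1$, [2] | $k=1$, optimal | $k=2$, [2] | $k=2$, optimal |
|---|---|---|---|---|
| 3 | 2.67 | 3 | not covered | 2 |
| 4 | 3.33 | 4 | 2.5 | 3 |
| 5 | 4 | 5 | 3 | 4 |

For example, with $D=Q=5$ and $k=2$, the cost of accuracy $\epsilon$ falls from $\epsilon^{-5/3}$ to $\epsilon^{-5/4}$. The rates of 'regression now' with control variates [4], as computed in [2, Section 2.3.2], stay below $1/2$.

## 3 Interpolation with random multilevel corrections

We need the interpolation error outside the cube as well as inside it.

**Lemma 3.1.** *Let $[g]_s\le1$ and $G=a+h[0,1)^D$. For $|\alpha|_1\le Q$ and all $u\in\mathbb R^D$,*
$$
|\partial^\alpha(g-\mathcal I_Gg)(u)|\le C(h+|u-a|)^{s-|\alpha|_1}.
$$
*Let $\pi$ be the Taylor polynomial of $g$ of degree $Q$ at $a$. The same bound holds with $\mathcal I_Gg$ replaced by any polynomial $P$ of degree at most $Q$ such that $(P-\pi)(a+h\,\cdot)$ has coefficients $O(h^s)$.*

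*Proof.* Taylor's theorem gives $|\partial^\alpha(g-\pi)(u)|\le C|u-a|^{s-|\alpha|_1}$. For $P$ as in the statement,
$$
|\partial^\alpha(P-\pi)(u)|\le Ch^{s-|\alpha|_1}(1+|u-a|/h)^{Q-|\alpha|_1}\le C(h+|u-a|)^{s-|\alpha|_1}.
$$
The polynomial $(\mathcal I_Gg-\pi)(a+h\,\cdot)$ takes values $O(h^s)$ on a fixed unisolvent set. Hence $P=\mathcal I_Gg$ is admissible. ∎

In the next theorem the measure $\nu$ is not known to the algorithm.

**Theorem 3.2.** *Let $[g]_s\le1$. Algorithm 2.2 uses $O(N)$ operations and values of $g$. Let $\nu$ be a signed measure on $V$ and $w\ge0$, and suppose that $|\nu|(G)\le w\,2^{-lr}$ for all $l\ge0$ and $G\in\mathcal D_l$. Then*
$$
\Big(E\Big|\int_V(g-\hat g)\,d\nu\Big|^2\Big)^{1/2}\le Cw\,\Lambda(N)N^{-\beta}.
$$

*Proof.* By the choice of the levels,
$$
2^{-D}N<2^{JD}\le N,\qquad cN^{\beta/s}\le2^{J^*}\le2N^{\beta/s}.\tag{5}
$$
Each sampled cube requires interpolation on the cube and on its parent. The number of values used is therefore at most $K2^{JD}+2K(N+J^*-J)\le CN$. The work is of the same order.

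Lemma 3.1 gives $|g-g_l|\le C2^{-ls}$ everywhere on $V$. Since $E\hat g=g_{J^*}$ and $|\nu|(V)\le w$, the bias is at most $Cw2^{-J^*s}\le CwN^{-\beta}$. This completes the proof for $r=0$.

Let $r\ge1$. We have $\sum_{G\in\mathcal D_l}|\nu|(G)^2\le w^22^{-lr}$. By independence,
$$
\operatorname{Var}\int\hat g\,d\nu\le\sum_l\frac{2^{lD}}{N_l}\sum_{G\in\mathcal D_l}\Big(\int_G(g_l-g_{l-1})\,d\nu\Big)^2\le Cw^2\sum_l\frac{v_l^2}{N_l}\le Cw^2\,\frac{\bar v^2}{N}.
$$
It remains to check that $\bar v\le C\Lambda(N)N^{1/2-\beta}$, for which we use (5).

- If $2s>D-r$, then $\beta=(2s+r)/(2D)$ and $\bar v\le C2^{J((D-r)/2-s)}\le CN^{1/2-\beta}$.
- If $2s<D-r$, then $\beta=s/(D-r)$ and $\bar v\le C2^{J^*((D-r)/2-s)}\le CN^{1/2-\beta}$.
- If $2s=D-r$, then $\beta=1/2$ and $\bar v=J^*-J\le C(1+\log N)$. ∎

## 4 Proofs of Theorem 2.4 and Proposition 2.7

Throughout we use that $|X^x-x|\le C\delta(1+|\xi|)$. The first lemma is the source of the improved exponent.

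**Lemma 4.1 (Moving the weight onto the residual).** *Let $\|y\|_s\le1$, let $G$ be a cube of side $h$, and let $x\in G$. If $k\le Q$, then*
$$
|Ty(x)|\le C,\qquad|T(y-\mathcal I_Gy)(x)|\le C(h+\delta)^{s-k}.
$$
*If $k>Q$, both quantities are at most $C\delta^{s-k}$. In place of $\mathcal I_Gy$ one may take any $P$ as in Lemma 3.1.*

*Proof.* Let $k\le Q$. The first bound follows from (2). By (2) and Lemma 3.1, the second quantity is at most $CE[(h+\delta(1+|\xi|))^{s-k}]$.

Let $k>Q$. By (2), $T$ annihilates polynomials of degree at most $Q$. Both quantities therefore equal $|T(y-\pi)(x)|$, where $\pi$ is the Taylor polynomial at $x$. This is at most $CE[|\mathcal H_{\iota,\Delta}(\xi)|\,|X^x-x|^s]\le C\delta^{s-k}$. ∎

The second lemma verifies the hypothesis of Theorem 3.2, whatever the directions of the noise.

**Lemma 4.2 (Mass of small cubes).** *Let $x\in\mathbb R^D$ and $|m|\le\sqrt D+C_{b,\sigma}$. Define*
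$$
\nu(G)=E[\mathcal H_{\iota,1}(\xi)\mathbf 1_G(m+\sigma(x)\xi)].
$$
*For every cube $G\subset V_{\mathbf j}$ of side $h$, we have $|\nu|(G)\le Ce^{-c|\mathbf j|^2}h^r$.*

*Proof.* The product of $|\mathcal H_{\iota,1}(\zeta)|$ and the standard normal density is at most $Ce^{-|\zeta|^2/4}$. If $m+\sigma(x)\zeta\in V_{\mathbf j}$, then $|\mathbf j|\le C(1+|\zeta|)$. Hence
$$
|\nu|(G)\le Ce^{-c|\mathbf j|^2}\int\mathbf 1_G(m+\sigma(x)\zeta)\,e^{-|\zeta|^2/8}\,d\zeta .
$$
Use the right singular vectors of $\sigma(x)$ as coordinate axes. The condition $m+\sigma(x)\zeta\in G$ confines $r$ of the coordinates to intervals of length $\sqrt Dh/\lambda$. Integration over the other coordinates contributes a constant. ∎

*Proof of Theorem 2.4(i) and (ii).* If $n_{\mathbf i}\ge1$, the cube $V_{\mathbf i}$ is split into at most $2^D\min(n_{\mathbf i},\delta^{-D})$ cubes $\Gamma$. By Theorem 3.2 and $\sum_{\mathbf j}\langle\mathbf j\rangle^{-2D}<\infty$, each of them costs $O(\max(1,M_\Gamma))$. So $V_{\mathbf i}$ costs $O(n_{\mathbf i})$, and these costs sum to $O(n)$.

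Fix $x\in V_{\mathbf i}$. We claim that
$$
(E|z(x)-\hat z(x)|^2)^{1/2}\le C\Lambda(M)\,\mathcal R_r(n_{\mathbf i},\Delta).\tag{6}
$$

*Case 1: $n_{\mathbf i}<1$.* Here $\hat z(x)=0$. If $k\le Q$, then $\mathcal R_r(n_{\mathbf i},\Delta)=n_{\mathbf i}^{-(s-k)/D}\ge1$. If $k>Q$, then $k\ge s$ and $\mathcal R_r(n_{\mathbf i},\Delta)=\delta^{s-k}$. In both cases Lemma 4.1 gives (6).

*Case 2: $1\le n_{\mathbf i}\le\delta^{-D}$.* Here $z(x)-\hat z(x)=T(y-P_\Gamma)(x)$ for the cube $\Gamma$ containing $x$. Both $\delta$ and the side of $\Gamma$ are at most $n_{\mathbf i}^{-1/D}$. Again Lemma 4.1 gives (6).

*Case 3: $n_{\mathbf i}>\delta^{-D}$.* The side of $\Gamma$ is at most $\delta$, so $|g_\Gamma(u)|\le C(1+|u|)^s$ by Lemma 3.1. Moreover $[g_\Gamma]_s\le1$, because the derivatives of $P_\Gamma$ of order $Q$ are constant. Put
$$
m=(x-a_\Gamma)/\delta+b(x)\delta,\tag{7}
$$
and take $\nu$ from Lemma 4.2. Then
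$$
z(x)-\hat z(x)=\delta^{s-k}\sum_{\mathbf j}\int_{V_{\mathbf j}}(g_\Gamma-\hat g_\Gamma)\,d\nu .
$$
The root mean square of the $\mathbf j$th integral is at most
$$
C\Lambda(M)\,e^{-c|\mathbf j|^2}\langle\mathbf j\rangle^{s}\big(M_\Gamma\langle\mathbf j\rangle^{-2D}\big)^{-\beta}.
$$
If $M_\Gamma\langle\mathbf j\rangle^{-2D}\ge1$, this follows from Theorem 3.2 and Lemma 4.2. Otherwise $\hat g_\Gamma=0$ on $V_{\mathbf j}$, and it follows from Lemma 4.2 and the growth bound on $g_\Gamma$. Summing over $\mathbf j$ by Minkowski's inequality proves (6).

By (4) and $2D\beta\le2s+D$, we have $\mathcal R_r(n_{\mathbf i},\Delta)\le\langle\mathbf i\rangle^{2s+D}\mathcal R_r(n,\Delta)$. This proves (i).

If $n\le\Delta^{-D/2}$, all $\hat g_\Gamma$ vanish. The cube containing $x$ is found by rounding. Then $\hat z(x)$ is the Gaussian expectation of a polynomial of bounded degree, which proves (ii). ∎

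For block models we need a kernel representation. Let $\theta=(m',\sigma')\in\mathbb R^r\times\mathbb R^{r\times D}$, with $\sigma'$ of rank $r$. Write $\phi(\,\cdot\,;m',\Sigma)$ for the normal density with mean $m'$ and covariance $\Sigma$, and set
$$
\mathcal K(u',\theta)=\partial_w^\iota\,\phi(u';m'+\sigma'w,\sigma'\sigma'^\top)\big|_{w=0}.
$$
For measurable $g$ of polynomial growth on $\mathbb R^r$,
$$
E[\mathcal H_{\iota,1}(\xi)g(m'+\sigma'\xi)]=\int g(u')\mathcal K(u',\theta)\,du',\tag{8}
$$
because both sides equal $\partial^\iota_wE[g(m'+\sigma'(\xi+w))]$ at $w=0$. Each derivative of $\mathcal K$ in $(u',\theta)$ is a normal density times a polynomial in $u'$ whose coefficients are smooth in $\theta$. It is therefore bounded by $Ce^{-c|u'|^2}$, uniformly on compact sets of full-rank parameters.

*Proof of Theorem 2.4(iii).* Fix $\Gamma$ with $N:=M_\Gamma>1$. Let $m$ be as in (7), let $\sigma'(x)$ consist of the first $r$ rows of $\sigma(x)$, and put $\theta=(m',\sigma'(x))$. By (8), the correction term in Step 4 is $\delta^{s-k}F(\theta,m'')$, where
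$$
F(\theta,m'')=\int\hat g_\Gamma(u',m'')\mathcal K(u',\theta)\,du'.
$$
Here $\theta$ lies in a fixed compact set $\mathcal T$ of full-rank parameters, and $m''$ is bounded. It suffices to tabulate, in $O(N)$ operations, a piecewise polynomial $\tilde F$ of bounded degree on a regular grid with $|F-\tilde F|\le CN^{-\beta}$.

*The grids.* Since $r\ge1$ and $2s>D-r$, the number $\kappa=1-\beta(D-r)/s$ is positive. Let $J^*$ be the top level for budget $N$. No higher level occurs in $\hat g_\Gamma$, and (5) gives $2^{J^*(D-r)}\le CN^{1-\kappa}$.

Let $\eta$ be the largest integer power of $2$ not exceeding $\eta_0N^{-\kappa/(D^2+3D)}$. The constant $\eta_0\le1$ is chosen so small that $|m''|_\infty<1/\eta_0$ and that the closed $\eta_0$-neighborhood of $\mathcal T$ in the maximum norm consists of full-rank parameters.

Put $W=[-1/\eta,1/\eta)$. Divide $W^r$ into $u'$-cells of side $\eta$, and $W^{D-r}$ into $u''$-cells of side $\eta2^{-J^*}$. Divide a fixed box containing $\mathcal T$ into $\theta$-cells of side $\eta$, and discard those whose corner does not have full rank. The number of triples of cells is at most
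$$
C\eta^{-2D-r-rD}\,2^{J^*(D-r)}\le C\eta^{-(D^2+3D)}N^{1-\kappa}\le CN.\tag{9}
$$

*The approximation.* On each product of a $u'$-cell and a $\theta$-cell, let $\tilde{\mathcal K}$ be the Taylor polynomial of $\mathcal K$ of degree $p-1$ at the corner. Let $\tilde{\mathcal K}=0$ for $u'\notin W^r$. Taylor's theorem on $W^r$, and Gaussian decay outside it, give
$$
|\mathcal K-\tilde{\mathcal K}|(u',\theta)\le C_p\,\eta^pe^{-c|u'|^2},\qquad\theta\in\mathcal T .
$$
Define $\tilde F$ like $F$, with $\tilde{\mathcal K}$ in place of $\mathcal K$. For every realization we have $|\hat g_\Gamma(u)|\le C2^{J^*D}(1+|u|)^s$. Hence $|F-\tilde F|\le C_p\eta^pN^{D\beta/s}$. This is at most $CN^{-\beta}$ for a sufficiently large $p$ depending only on $D,s,r$.

*The cost.* Consider a sum of $N_1$ polynomials of bounded degree, each restricted to a dyadic cube with side in $[h,1]$. Suppose the cubes lie in a union of unit cubes that consists of $N_2$ dyadic cubes of side $h$. The sum can be rewritten as one polynomial per cube of side $h$ in $O(N_1+N_2)$ operations. To do so, add each polynomial to an array entry for its cube, and then add each entry to its children, from coarse to fine. We call this *merging*.

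The function $\hat g_\Gamma$ is a sum of $O(N)$ such terms. Drop those outside $W^D$, and merge those of side at least $\eta$ to side $\eta$. Since $\eta^{-2D}\le CN$, this leaves $O(N)$ terms, each lying over a single $u'$-cell.

For a $u'$-cell $Z$ and $|\alpha|_1<p$, termwise integration expresses the moment
$$
u''\mapsto\int_Z\hat g_\Gamma(u',u'')\,(u')^\alpha\,du'
$$
as a sum of polynomials on dyadic cubes in $W^{D-r}$. Merge it to the $u''$-cells. (For $r=D$ it is just a number.) By (9), all these moments together cost $O(N)$.

Given the moments, each triple of cells contributes one polynomial in $(\theta,m'')$ to $\tilde F$, at cost $O(1)$. By (9), the whole table costs $O(N)$. An evaluation consists of one lookup and one polynomial of bounded degree. ∎

*Proof of Proposition 2.7.* Let $s=Q+1$ and $h=c_{\rm cube}\Delta^{\gamma_{\rm cube}}$. We recall what is needed from [2], using the numbering of the arXiv version.

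RAWBFST covers a set of $\mu_1$-measure $1-O(\Delta^\rho)$ by cubes of side $h$. On each cube it simulates $L$ Euler steps from uniform starting points. The components of $\xi$ are clipped at $\pm r_2$, where
$$
r_2^2=2\log\big(c_{2,\rm trunc}\,\Delta^{-3(k+\rho)/2}\log\Delta^{-1}\big).
$$
It fits $y$ at the end points by least squares, using the Legendre polynomials of degree at most $Q$ rescaled to the cube. The fit $P$ is kept if the smallest singular value of the design matrix is at least $\sqrt{\tau L}$, and is replaced by zero otherwise. The output is $T'P$, where $T'$ is $T$ with clipped $\xi$.

For every $\gamma_{\rm cube}\in(0,1/2)$ and the prescribed $L$ and $\tau$, the fit is rejected with probability $O(\Delta^\rho)$, uniformly over the cubes. This is shown in [2, Lemmas 4.7, 5.3, 5.5 and the proof of Theorem 4.3]. Our $\gamma_{\rm cube}$ is below $1/2$ because $\rho\le Q-k$. As $z$ is bounded, the rejected cubes and the uncovered set contribute $O(\Delta^\rho)$ to the mean squared error.

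Consider an accepted cube with corner $a$, and let $\pi$ be the Taylor polynomial of $y$ at $a$. For small $\Delta$ we have $\delta(1+r_2)\le h$, so all sample points lie within $Ch$ of $a$. The polynomial $P-\pi$ is the least-squares fit to $y-\pi$. Its Legendre coefficient vector therefore has norm at most $(\tau L)^{-1/2}\sqrt L\,Ch^s$. By Lemma 4.1, on the cube,
$$
|T(y-P)|\le Ch^{s-k}\le C\Delta^{\rho/2}.
$$
Moreover, $|P(u)|\le C(1+|u-a|)^s$ by Lemma 3.1. The Cauchy–Schwarz inequality gives
$$
|TP-T'P|\le C\delta^{-k}E\big[(1+|\xi|)^{k+s}\mathbf 1_{\{|\xi|_\infty>r_2\}}\big]\le C\delta^{-k}e^{-r_2^2/4}\le C\Delta^{\rho/2}.
$$
Integrating the squared error against $\mu_1$ completes the proof. ∎

## 5 Proof of Theorem 2.5

In this section the constants may depend on the model. Let $f$ be the density of $\mu_1$, and put
$$
\varpi(x)=\int_{[-1,1]^D}|(\sigma(x)^\top\omega)^\iota|^2\,d\omega .
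$$
This is positive exactly when no column $\sigma_d(x)$ with $\iota_d>0$ vanishes. Since the problem is nontrivial, there is a bounded set $A$ of positive Lebesgue measure on which $f\ge c$ and $\varpi\ge c$. It suffices to bound the error from below in the norm $\|\cdot\|_A$ of $L^2(A,dx)$. By (2),
$$
|T[e^{i\omega\cdot}](x)|=|(\sigma(x)^\top\omega)^\iota|\,e^{-\Delta|\sigma(x)^\top\omega|^2/2}.\tag{10}
$$

For a block model, (8) gives
$$
|Tg(x)|\le C\delta^{-k-r}\int|g(u',x''+\Delta b''(x))|\,e^{-c|u'-x'|^2/\Delta}\,du'.\tag{11}
$$
In that case choose $\Delta_0\le1$ with $\Delta_0\operatorname{Lip}(b'')\le1/2$. For fixed $x'$, the map $x''\mapsto x''+\Delta b''(x)$ then has a $2$-Lipschitz inverse. Thus, for measurable $g\ge0$ on $\mathbb R^{D-r}$,
$$
\int g(x''+\Delta b''(x))\,dx''\le2^{D-r}\int g(u'')\,du''.\tag{12}
$$

Fix a smooth $\psi\ge0$ with integral one and support in $(-\frac1{2D},\frac1{2D})^D$. Its Fourier transform satisfies $|\hat\psi|\ge\cos(1/2)$ on $[-1,1]^D$. We use widths $0<h_2\le h_1\le1$ in one of two situations:

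- (a) $h_1=h_2\ge\delta$;
- (b) the model has block form and $h_1\le\delta$.

Let $S$ be the diagonal matrix whose first $r$ entries are $h_1$ and whose other entries are $h_2$. Put
$$
\psi_v(u)=h_2^s\,\psi(S^{-1}(u-v)),\qquad t=\min(1,h_1/\delta),\qquad B=h_2^sh_1^{-k}t^{k+r/2}.
$$
The next lemma shows that these bumps have a certain effect on average, and that no single bump has a much larger one. Together, these two facts replace translation invariance.

**Lemma 5.1.** *In both situations,*
$$
\int_{\mathbb R^D}|T\psi_v(x)|^2\,dv\ge cB^2\det S\quad(x\in A),\qquad
\int_{\mathbb R^D}|T\psi_v(x)|^2\,dx\le CB^2\det S\quad(v\in\mathbb R^D).
$$

*Proof.* For fixed $x$, the function $v\mapsto T\psi_v(x)$ is the convolution of $\psi_0(-\,\cdot)$ with a finite signed measure. The modulus of the Fourier transform of this measure is given by (10). In both situations $\sigma^\top S^{-1}=h_1^{-1}\sigma^\top$. By Plancherel's theorem, the first integral equals
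$$
\frac{h_2^{2s}h_1^{-2k}\det S}{(2\pi)^D}\int|\hat\psi(\omega)|^2\,|(\sigma(x)^\top\omega)^\iota|^2\,e^{-(\delta/h_1)^2|\sigma(x)^\top\omega|^2}\,d\omega .
$$
Restrict the integration to $[-t,t]^r\times[-1,1]^{D-r}$. There $|\hat\psi|$ and the exponential are bounded below. The remaining factor integrates to $t^{2k+r}\varpi(x)$. Indeed, $t=1$ in (a), while in (b) the factor depends only on $\omega'$ and is homogeneous of degree $2k$. This proves the first bound.

For the second bound in (a), write $h=h_1$. By (2),
$$
|T\psi_v(x)|\le Ch^{s-k}P\big(|x-v|\le Ch(1+|\xi|)\big).
$$
The probability, and hence its square, has $dx$-integral at most $Ch^D$.

In (b), (11) and $h_1\le\delta$ give
$$
|T\psi_v(x)|\le C\delta^{-k-r}h_2^sh_1^r\,e^{-c|x'-v'|^2/\Delta}\,\mathbf 1_{\{|x''+\Delta b''(x)-v''|_\infty\le h_2\}}.
$$
By (12), the integral of the square is at most $C\delta^{-2k-r}h_2^{2s}h_1^{2r}h_2^{D-r}=CB^2\det S$. ∎

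**Lemma 5.2.** *There is $c_0\in(0,1]$ such that, in both situations, $n\det S\le c_0$ implies $e(n,\Delta)\ge cB$.*

*Proof.* Average $\sum_{\mathbf j\in\mathbb Z^D}\|T\psi_{v+S\mathbf j}\|_A^2$ over $v\in S[0,1)^D$. By Lemma 5.1 the average is at least $cB^2$. Hence there are $v$ and a finite set $I\subset\mathbb Z^D$ such that the functions $\psi^{\mathbf j}=\psi_{v+S\mathbf j}$ satisfy
$$
\sum_{\mathbf j\in I}\|T\psi^{\mathbf j}\|_A^2\ge c_1B^2,\qquad\max_{\mathbf j\in I}\|T\psi^{\mathbf j}\|_A^2\le C_1B^2\det S .
$$

Let $y_\epsilon=\sum_{\mathbf j\in I}\epsilon_{\mathbf j}\psi^{\mathbf j}$, with independent uniform signs $\epsilon_{\mathbf j}$. The supports are disjoint, so $\|\partial^\alpha y_\epsilon\|_\infty\le Ch_2^{s-|\alpha|_1}$ for $|\alpha|_1\le Q+1$. An increment of a derivative of order $Q$ over a distance $d$ is therefore at most
$$
C\min(h_2^{s-Q},\,h_2^{s-Q-1}d)\le Cd^{s-Q}.
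$$
Thus $\|y_\epsilon\|_s\le C_2$.

Apply any method to $y_\epsilon/C_2$, and fix its internal randomness. At each evaluation, disclose the sign of the bump whose support contains the point, if there is one. At most $n$ signs are disclosed. They determine the whole run, including the output. Conditionally on the run, the other signs remain independent and uniform.

The conditional mean squared error is at least the conditional variance. Hence
$$
E_\epsilon\|Ty_\epsilon/C_2-\hat z\|_A^2\ge C_2^{-2}\,E_\epsilon\sum_{\mathbf j\text{ undisclosed}}\|T\psi^{\mathbf j}\|_A^2\ge C_2^{-2}(c_1-C_1n\det S)B^2 .
$$
Take $c_0=\min(1,c_1/(2C_1))$ and average over the internal randomness. Some choice of signs then has mean squared error at least $cB^2$. ∎

*Proof of Theorem 2.5.* *Part (i).* Let $M\le c_0$. Use situation (a) with $h_1=h_2=(c_0/n)^{1/D}$ if $k<s$, and with $h_1=h_2=\delta$ if $k\ge s$. In both cases $n\det S\le c_0$ and $B=h_1^{s-k}\ge c\mathcal R_r$. Lemma 5.2 gives the claim.

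*Part (ii), randomized methods.* By (i) we may assume $M>c_0$. We use situation (b). The choice $h_1=h_2=(c_0/n)^{1/D}$ gives
$$
B=\delta^{s-k}(c_0/M)^{(2s+r)/(2D)}.
$$
If $r<D$, the choice $h_1=\delta$, $h_2=\delta(c_0/M)^{1/(D-r)}$ gives
$$
B=\delta^{s-k}(c_0/M)^{s/(D-r)}.
$$
Both choices have $n\det S=c_0$. The larger value of $B$ is $\delta^{s-k}(c_0/M)^\beta\ge c\mathcal R_r$, and Lemma 5.2 applies.

*Part (ii), deterministic methods.* For $M\le1$ we have $\mathcal R_0=\mathcal R_r$, and the claim follows from $e^{\det}\ge e$. Let $M>1$. The Cauchy–Schwarz inequality in (11), followed by (12), gives
$$
\|Tg\|_A\le C\delta^{-k}\|g\|_{L^2(\mathbb R^D)}\tag{13}
$$
for continuous $g$ with compact support.

Apply (10) at frequency $\omega/\delta$, square, and integrate over $x\in A$ and $\omega\in[-1,1]^D$. Since $\varpi\ge c$ on $A$, there is $\omega\in[-1,1]^D$ such that $\|T\chi\|_A\ge c_2\delta^{-k}$, where $\chi(u)$ is either $\cos(\omega\cdot u/\delta)$ or $\sin(\omega\cdot u/\delta)$.

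Take $h_1=h_2=h=(c_3/n)^{1/D}$ with $c_3\le1$, so that $h\le\delta$. Let $y_v=\chi\sum_{\mathbf j\in\mathbb Z^D}\psi_{v+h\mathbf j}$. The average of $y_v$ over $v\in[0,h)^D$ is $h^s\chi$. By convexity of the norm, some $v$ satisfies $\|Ty_v\|_A\ge c_2h^s\delta^{-k}$.

Run a deterministic method on the zero function. Delete from $y_v$ the bumps whose supports contain one of its evaluation points, and call the result $\tilde y$. At most $n$ bumps are deleted, so
$$
\|y_v-\tilde y\|_{L^2(\mathbb R^D)}\le Ch^s(nh^D)^{1/2}=Ch^s\sqrt{c_3}.
$$
For small $c_3$, (13) yields $\|T\tilde y\|_A\ge c_2h^s\delta^{-k}/2\ge c\mathcal R_0$.

Since $h\le\delta$, we have $\|\partial^\alpha\tilde y\|_\infty\le Ch^{s-|\alpha|_1}$ for $|\alpha|_1\le Q+1$. As in Lemma 5.2, this gives $\|\tilde y\|_s\le C$. The method returns the same output for $\tilde y/C$ and $-\tilde y/C$. Its error on one of them is at least $c\mathcal R_0$.

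*Part (iii).* Let $a=\min(1,M^{-1/D})$. The operator $T$ for $\sigma=a\mathbb I_D$ and step size $\Delta$ is $a^k$ times the operator for $\sigma=\mathbb I_D$ and step size $a^2\Delta$. Part (ii), applied to the latter fixed model, gives
$$
e(n,\Delta)\ge c\,a^k\,\mathcal R_D(n,a^2\Delta)=c\,\mathcal R_0(n,\Delta).\qquad∎
$$

## 6 Outlook

Like the main theorem of [2], our results concern one time step. In a backward recursion the input is the piecewise defined output of the previous step, and the propagation of errors requires a separate stability analysis. Proposition 2.7 suggests that such an analysis should allow coarser cubes than those calibrated from (1).

Within the one-step problem, two questions remain. The first is the exact logarithmic factor when $r\ge1$ and $2s=D-r$. The second is whether Step 4 can be evaluated in constant time when $n\gg\Delta^{-D/2}$ and the range of a degenerate $\sigma(x)$ varies with $x$.

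## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astr. Fiz. Khim.* 4 (1959), 3–18.

[2] C. Bender and N. Schweizer. 'Regression anytime' with brute-force SVD truncation. *Ann. Appl. Probab.* 31 (2021), 1140–1179. arXiv:1908.08264.

[3] C. Bender and J. Steiner. Least-squares Monte Carlo for backward SDEs. In *Numerical Methods in Finance*, Springer, 2012.

[4] S. Alanko and M. Avellaneda. Reducing variance in the numerical solution of BSDEs. *C. R. Math. Acad. Sci. Paris* 351 (2013), 135–138.

[5] A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.

[6] A. Cohen and M. Dolbeault. Optimal pointwise sampling for $L^2$ approximation. arXiv:2105.05545.

[7] D. Dũng and V. K. Nguyen. Optimal numerical integration and approximation of functions on $\mathbb R^d$ equipped with Gaussian measure. arXiv:2207.01155.

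[8] A. Fahim, N. Touzi and X. Warin. A probabilistic numerical method for fully nonlinear parabolic PDEs. *Ann. Appl. Probab.* 21 (2011), 1322–1364.

[9] S. Fang, X. Wang, H. Zeng and T. Zhou. Variance stable Gaussian smoothing estimator for arbitrary high-order derivatives. arXiv:2611.19909.

[10] P. Glasserman and B. Yu. Simulation for American options: regression now or regression later? In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, Springer, 2004.

[11] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Statist. Comput.* 12 (1991), 79–94.

[12] S. Heinrich. Monte Carlo approximation of weakly singular integral operators. *J. Complexity* 22 (2006), 192–219.

[13] S. Heinrich. Randomized approximation of Sobolev embeddings, II. *J. Complexity* 25 (2009), 455–472.

[14] S. Heinrich. Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499.

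[15] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15 (1999), 317–341.

[16] F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.* 14 (2001), 113–147.
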